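\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\M}{\mathcal M}
\newcommand{\Aut}{\mathbb A}
\newcommand{\To}{\Rightarrow}

\title{Small countermodels in games and automata:\\
corrected statements with short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zielenkiewicz stated that the small model property bounds the number of
classes of maximal variables in Afrodite strategies and the number of
eigenvariables in Arcadian automata. We show that both statements fail when
read literally, and give short proofs of corrected versions for classes with
small countermodels. The bound for games holds when variables are compared
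in an extension of the current assumptions that does not prove the goal. The
bound for automata holds for a suitably chosen size function, but not for
every one.
\end{abstract}

\section{Introduction}

Proof search in intuitionistic first-order logic can be presented as a game
or as a computation. In the game of Urzyczyn~\cite{U}, a strategy of one
player, Eros, yields a proof, and a strategy of the other, Afrodite, yields
a Kripke countermodel. In the Arcadian automata of Zielenkiewicz and
Schubert~\cite{ZS}, proofs are accepting runs. In both settings the search
keeps creating variables, and one would like to know how many of them matter.

Zielenkiewicz~\cite{Z} studies this question for a formula $\tau$ from a
class $X$ with the small model property and size function $s_X$. His main
theorem \cite[Theorem~1]{Z} says that if Afrodite has a strategy for $\tau$,
then she has one with at most $s_X(\tau)$ classes of maximal variables. His
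Theorem~2 bounds the number of eigenvariables in an accepting run in terms
of $s_X(\tau)$.

We do not prove these statements as printed, because they have
counterexamples (Propositions~\ref{prop:game} and~\ref{prop:aut}). We prove
the main theorem for the same game and with the same bound, after two
corrections, each of which we show to be needed. First, $s_X$ must bound
countermodels; this is how it is used in~\cite{Z}, although it is defined
there through satisfying models. Second, variables must be compared in a
finite extension of the current assumptions that still does not prove the
goal. The bound then covers all free variables of the assumptions, maximal
or not, and does not depend on the number of states of the countermodel.

The idea of letting a countermodel guide Afrodite and of grouping variables
by their values is taken from~\cite{Z}, the only earlier treatment known to
us. The argument there replaces variables throughout a strategy tree and
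maintains a two-part invariant, one part of which ranges over all
valuations. We need neither device. We combine the usual soundness argument
for tableaux (see~\cite{F}) with one observation: a refuted position stays
refuted when its assumptions are closed under substitutions between
variables of equal value.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:games} treats
games; the proof of the main result, Theorem~\ref{thm:game}, consists of
Lemmas~\ref{lem:move} and~\ref{lem:close} and a short induction.
Section~\ref{sec:aut} treats automata for closed formulas with small
countermodels. It recovers the bound of~\cite{Z} for a suitable $s_X$ and,
for an arbitrary $s_X$, gives a different automaton that needs no
eigenvariables. No result of~\cite{Z} is used.

\section{Preliminaries}\label{sec:prelim}

Formulas are built from atoms $P(x_1,\dots,x_k)$, $k\ge0$, and $\bot$ with
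$\land,\lor,\to,\forall,\exists$. There are no function symbols, constants
or equality, and $\lnot\varphi$ stands for $\varphi\to\bot$. We identify
formulas that differ in the names of bound variables. We write $\FV$ for
the set of free variables, $\varphi[x:=y]$ for the capture-avoiding
replacement of $x$ by $y$, and $\vdash$ for intuitionistic derivability.
Derivability is preserved by weakening and substitution, and it is
undecidable \cite[Chapter~8]{SU}.

\subsection{Kripke models}

A model $\M$ has a partially ordered set $C$ of states and, for each
$c\in C$, a structure with a nonempty domain $A_c$. Domains and relations
grow along the order. A valuation $\rho$ at $c$ maps all variables into
$A_c$, and $c,\rho\models\varphi$ is the usual forcing relation. It is
monotone in $c$, and it is sound and complete for $\vdash$
\cite[Chapter~8]{SU}. We call $\M$ a \emph{countermodel} of $\tau$ if
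$c,\rho\not\models\tau$ for some $c$ and $\rho$. The \emph{size} of $\M$ is
$|C|+|\bigcup_c A_c|$. Its \emph{width} is $\sup_c|A_c|$, which is at most
the size.

\subsection{Small models and small countermodels}

\begin{definition}
A \emph{countermodel bound} for a class $X$ of formulas is a function $s_X$
with positive integer values, computed by an algorithm that halts on all
members of $X$, such that every unprovable $\tau\in X$ has a countermodel of
size at most $s_X(\tau)$.
\end{definition}

Definition~2 of~\cite{Z} asks instead for a small model of every satisfiable
$\tau\in X$; we call such a function a \emph{model bound}.
Propositions~\ref{prop:game} and~\ref{prop:aut} apply to both notions. As
in~\cite{Z}, a class is \emph{effective} if one can decide whether a given
finite model satisfies all its members. Our positive results do not need
effectiveness.

\section{Countermodel size and small Afrodite strategies}\label{sec:games}

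We recall the game and the comparison of variables, explain why the notion
of a small strategy has to be corrected, and then build the strategy.

\subsection{Comparing variables in the game}

\paragraph{Games.}
A \emph{position} $\Gamma\To\sigma$ consists of a finite set $\Gamma$ of
assumptions and a goal $\sigma$. It is \emph{final} if $\sigma\in\Gamma$ or
$\bot\in\Gamma$. The \emph{aims} are the two disjuncts of $\sigma$ if
$\sigma$ is a disjunction, and $\sigma$ itself otherwise. A move of Eros
selects an assumption or an aim $\alpha$, and in (a4) and (b5) also a
variable $y$. Afrodite replies with one of the positions offered by
Figure~\ref{fig:moves}. A variable is \emph{fresh} if it is not free in
$\Gamma$ or $\sigma$.

\begin{figure}[ht]
\centering
\begin{tabular}{lll}
 & selected formula $\alpha$ & offered positions\\ \hline
(a1) & assumption $\beta\to\gamma$
     & $\Gamma,\gamma\To\sigma$ \ or \ $\Gamma\To\beta$\\
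(a2) & assumption $\beta\lor\gamma$
     & $\Gamma,\beta\To\sigma$ \ or \ $\Gamma,\gamma\To\sigma$\\
(a3) & assumption $\beta\land\gamma$ & $\Gamma,\beta,\gamma\To\sigma$\\
(a4) & assumption $\forall x\,\varphi$ & $\Gamma,\varphi[x:=y]\To\sigma$\\
(a5) & assumption $\exists x\,\varphi$
     & $\Gamma,\varphi[x:=y]\To\sigma$, \ $y$ fresh\\
(b1) & aim $\beta\to\gamma$ & $\Gamma,\beta\To\gamma$\\
(b2) & aim $\beta\land\gamma$ & $\Gamma\To\beta$ \ or \ $\Gamma\To\gamma$\\
(b3) & aim: atom, $\bot$ or disjunction & $\Gamma\To\alpha$\\
(b4) & aim $\forall x\,\varphi$ & $\Gamma\To\varphi[x:=y]$, \ $y$ fresh\\
(b5) & aim $\exists x\,\varphi$ & $\Gamma\To\varphi[x:=y]$
\end{tabular}
\caption{The moves of the game of~\cite{U}, numbered as in~\cite{Z}.}
\label{fig:moves}
\end{figure}

\paragraph{Strategies.}
An \emph{Afrodite strategy} for $\tau$ is a tree of non-final positions with
root $\emptyset\To\tau$, in which every node has a child replying to each
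move of Eros. We use one published fact about the game, its
completeness~\cite{U}: if $\vdash\tau$, then Eros wins from
$\emptyset\To\tau$, so Afrodite has no strategy for $\tau$.

A pair $(c,\rho)$ \emph{refutes} $\Gamma\To\sigma$ if $c,\rho\models\Gamma$
and $c,\rho\not\models\sigma$. A model refutes a position if some pair in it
does.

\begin{lemma}\label{lem:move}
If $\M$ refutes a position, then the position is not final, and every move
of Eros offers a position that $\M$ refutes.
\end{lemma}

\begin{proof}
A refuting pair $(c,\rho)$ forces all assumptions and forces neither $\bot$,
nor the goal, nor any aim. So the position is not final. In (a1) the same
pair refutes $\Gamma\To\beta$ if it does not force $\beta$, and
$\Gamma,\gamma\To\sigma$ if it does. In (a2), (a3), (a4), (b2), (b3) and
(b5) the same pair refutes an offered position, directly by the forcing
clause for $\alpha$. In (a5) reset $\rho(y)$ to a witness for $\alpha$. In
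(b1) pass to a state $c'\ge c$ that forces $\beta$ but not $\gamma$. In (b4)
pass to a state $c'\ge c$ with an element at which $\varphi$ fails, and
reset $\rho(y)$ to that element. Passing to $c'$ keeps $\Gamma$ forced, and
the value of a fresh variable affects neither $\Gamma$ nor $\sigma$.
\end{proof}

In particular, Afrodite has a strategy for every formula that has a
countermodel.

\paragraph{Ordering of variables.}
Following~\cite{Z}, write $x\preceq_\Gamma y$ if $\Gamma\vdash\varphi$
implies $\Gamma\vdash\varphi[x:=y]$ for every $\varphi$, and write
$x\sim_\Gamma y$ if $x\preceq_\Gamma y$ and $y\preceq_\Gamma x$. By
substitution and weakening,
\begin{equation}\label{eq:sub}
\Gamma[x:=y]\subseteq\Gamma\quad\text{implies}\quad x\preceq_\Gamma y.
\end{equation}
\emph{Classes} and \emph{maximal} variables refer to the quasiorder
generated by $\preceq_\Gamma$.\footnote{Contrary to \cite[Proposition~3]{Z},
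the relation itself need not be transitive. For
$\Gamma=\{R(x_i,x_j):1\le i\le j\le3\}$ we have
$x_1\preceq_\Gamma x_2\preceq_\Gamma x_3$ by~\eqref{eq:sub}, but
$x_1\not\preceq_\Gamma x_3$, because $\Gamma\nvdash R(x_3,x_2)$. None of our
arguments assumes transitivity.}
A strategy is called small in~\cite{Z} if it has at most $s_X(\tau)$ classes
of maximal variables. With $\Gamma$ taken to be the set of current
assumptions, this cannot be achieved, whatever the value of $s_X(\tau)$.

\begin{proposition}\label{prop:game}
Let $\theta=\forall x\exists y\,R(x,y)$. The constant $2$ is both a model
bound and a countermodel bound for $\{\lnot\theta\}$, and Afrodite has a
strategy for $\lnot\theta$. For every $m\ge1$, each such strategy contains a
position with more than $m$ classes of maximal variables.
\end{proposition}

\begin{proof}
In a model with one state and one element, $\lnot\theta$ holds if $R$ is
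empty and fails otherwise. This gives the bounds and the strategy. Let Eros
play (b1) and then alternate (a4) and (a5), always instantiating $\theta$
with the newest variable. Afrodite never has a choice, so each of her
strategies contains, up to renaming, the position $\Gamma_m\To\bot$, where
\[
\Gamma_m=\{\theta\}\cup\{\exists y\,R(x_i,y),\ R(x_i,x_{i+1}):0\le i<m\}.
\]
This set is true in the one-state model $\mathbb Z$, with $R$ the successor
relation, $\rho(x_i)=i$, and $\rho=-1$ on all other variables. Each $x_i$
occurs in an atom belonging to $\Gamma_m$. Replacing $x_i$ by another
variable $z$ changes the value of exactly one argument of that atom and
makes it false. By soundness, $x_i\not\preceq_{\Gamma_m}z$. So each of
$x_0,\dots,x_m$ is maximal and alone in its class.
\end{proof}

The same argument applies to $\bigcup_m\Gamma_m$, so it does not help to
collect the assumptions of a whole play.

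\subsection{Building the strategy}

\paragraph{Small strategies.}
In the one-element countermodel above, all atoms $R(x_i,x_j)$ are true. The
variables differ only because Eros has not asked for these facts. We
therefore let Afrodite take further facts into account, provided that she
never withdraws them and that they do not prove the goal.

\begin{definition}\label{def:small}
Let $n\ge1$. A finite set $\Delta$ of formulas is \emph{$n$-small} if
$\FV(\Delta)$ splits into at most $n$ blocks such that $x\sim_\Delta y$
whenever $x$ and $y$ lie in the same block. An Afrodite strategy is
\emph{$n$-small up to extension} if each node $\Gamma\To\sigma$ can be
labelled with an $n$-small set $\Delta\supseteq\Gamma$ so that
$\Delta\nvdash\sigma$ and each label is contained in the labels of the
node's children.
\end{definition}

An $n$-small set $\Delta$ has at most $n$ classes of maximal variables.
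Indeed, each block lies within one class. A variable outside $\FV(\Delta)$
is below every variable by~\eqref{eq:sub}, so if it is maximal there is only
one class.

\begin{lemma}\label{lem:close}
If a model $\M$ of width at most $n$ refutes $\Gamma\To\sigma$, then it
refutes $\Delta\To\sigma$ for some $n$-small $\Delta\supseteq\Gamma$ with
$\FV(\Delta)=\FV(\Gamma)$.
\end{lemma}

\begin{proof}
Let $(c,\rho)$ refute $\Gamma\To\sigma$. Split $\FV(\Gamma)$ into at most
$|A_c|\le n$ blocks according to the value of $\rho$. Let $\Delta$ be the
closure of $\Gamma$ under all substitutions $[x:=y]$ with $x$ and $y$ in the
same block. It is finite, since each of its members arises from a member of
$\Gamma$ by a map of $\FV(\Gamma)$ into itself. These substitutions do not
change values, so $c,\rho\models\Delta$. By~\eqref{eq:sub}, $\Delta$ is
$n$-small.
\end{proof}

\paragraph{The induction.}
Let $\M$ be a countermodel of $\tau$ of width at most $n$. We build a
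labelled strategy from the root, so that the label $\Delta$ of each node
$\Gamma\To\sigma$ is $n$-small and
\begin{equation}\label{eq:inv}
\Gamma\subseteq\Delta,\qquad \FV(\Gamma)=\FV(\Delta),\qquad
\M\text{ refutes }\Delta\To\sigma.
\end{equation}
The root gets the label $\emptyset$. By the first two conditions, a move of
Eros at $\Gamma\To\sigma$ is also a move at $\Delta\To\sigma$. By
Lemma~\ref{lem:move} it offers there a position $\Delta,\Sigma\To\sigma'$
refuted by $\M$, where $\Sigma$ is the possibly empty set of formulas that
Figure~\ref{fig:moves} adjoins. Afrodite replies with the corresponding
position $\Gamma,\Sigma\To\sigma'$, and Lemma~\ref{lem:close}, applied to
$\Delta,\Sigma\To\sigma'$, supplies its label. This
preserves~\eqref{eq:inv}, and the new label contains $\Delta$.
By~\eqref{eq:inv} no node is final, and by soundness no label proves its
goal.

Finally, if Afrodite has any strategy for $\tau$, then $\tau$ is unprovable,
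so a countermodel bound provides such an $\M$ with $n=s_X(\tau)$. We have
obtained the main theorem.

\begin{theorem}\label{thm:game}
If $\tau$ has a countermodel of width at most $n$, then Afrodite has a
strategy for $\tau$ that is $n$-small up to extension. In particular, let
$X$ be a class with a countermodel bound $s_X$, and let $\tau\in X$. If
Afrodite has a strategy for $\tau$, then she has one that is
$s_X(\tau)$-small up to extension, so that each label has at most
$s_X(\tau)$ classes of maximal variables.
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}
\item The blocks at each node are the fibres of a refuting valuation. So the
theorem also holds if ``class'' is read as ``set of variables with the same
value in the countermodel'', which is what the last step of the argument
in~\cite{Z} counts.

\item A model bound would not suffice. Let $\omega$ say that $R$ is
irreflexive and transitive. The formula $\omega\to\lnot\theta$ has a model
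of size $2$. It also has the countermodel $(\mathbb N,<)$, hence an Afrodite
strategy. Eros can force $\omega,\Gamma_m\To\bot$ for every $m$. If a label
$\Delta$ of this position had $x_i\sim_\Delta x_j$ with $i<j$, then
$\Delta\vdash R(x_i,x_j)$ would give $\Delta\vdash R(x_j,x_j)$ and so
$\Delta\vdash\bot$. Thus no strategy is $m$-small up to extension, for
any~$m$.

\item The bound in terms of width is optimal. Let $n\ge2$, and let $\delta$
say that the unary predicates $P_1,\dots,P_n$ are pairwise disjoint. Then
\[
\delta\to\exists x\,P_1(x)\to\dots\to\exists x\,P_n(x)\to\bot
\]
has a countermodel of width $n$. Eros can force the assumptions
$\delta,P_1(y_1),\dots,P_n(y_n)$ with goal $\bot$, and a label with two of
the $y_i$ in one block would prove $\bot$.
\end{enumerate}

\section{Countermodel size and Arcadian automata}\label{sec:aut}

\subsection{The automata}

From a closed formula $\tau$ one computes an alternating automaton
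$\Aut_\tau$, which has an accepting run if and only if
$\vdash\tau$~\cite{ZS}. An accepting run is a finite tree of instantaneous
descriptions. Each description contains a finite set $V$ of eigenvariables,
initially empty. We need two features of the definition.

First, the rest of a description consists of a state, a node of the syntax
tree of $\tau$, two partial maps from nodes to $V$, and a set of nodes
paired with such maps. Up to renaming there are therefore finitely many
descriptions with $|V|\le k$, and one can decide from $\tau$ and $k$ whether
some accepting run has $|V|\le k$ throughout. Second, $V$ grows only through
the instructions $\mathsf{new}$ and $\mathsf{instL}$, which belong to
quantified subformulas. If $\tau$ has no quantifiers, $V$ stays empty.

\subsection{Runs with few eigenvariables}

Let $f(\tau)$ be the number of subformulas of $\tau$, let $v(\tau)$ be the
number of its variables, and put $\mu=f(\tau)\cdot s_X(\tau)^{v(\tau)}$.
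Theorem~2 of~\cite{Z} asserts, for $\tau$ in an effective class with the
small model property, that if $\Aut_\tau$ accepts then it has an accepting
run with $|V|\le\mu^2$. But a formula whose automaton accepts is true in
every model, so neither kind of bound says anything about it.

\begin{proposition}\label{prop:aut}
There is a provable closed formula $\tau$ such that $X=\{\tau\}$ is
effective, $s_X=2$ is both a model bound and a countermodel bound for $X$,
and no accepting run of $\Aut_\tau$ has $|V|\le\mu^2$ throughout.
\end{proposition}

\begin{proof}
All conditions but the last hold for every provable $\tau$. If each provable
closed $\tau$ had an accepting run with
$|V|\le(f(\tau)\,2^{v(\tau)})^2$, then testing for such a run would decide
provability.
\end{proof}

The assertion becomes true if we may choose $s_X$. The argument is the
parallel search that goes back to Harrop~\cite{H} and also appears in
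\cite[Proposition~2]{Z}.

\begin{theorem}\label{thm:aut}
Let $X$ be a class of closed formulas in which every unprovable formula has
a finite countermodel. Then $X$ has a countermodel bound $s_X$ such that,
for every $\tau\in X$, if $\Aut_\tau$ accepts then it has an accepting run
with $|V|\le\mu\le\mu^2$ throughout.
\end{theorem}

\begin{proof}
Given $\tau\in X$, search in parallel for a finite countermodel and for an
accepting run. Exactly one search succeeds. Let $s_X(\tau)$ be the size of
the model found, or one more than the largest $|V|$ in the run found. If
$v(\tau)\ge1$, then $|V|\le s_X(\tau)\le\mu$ in that run. If $v(\tau)=0$,
then $V$ stays empty.
\end{proof}

On provable formulas this $s_X$ measures runs and not models. To make use of
a prescribed countermodel bound we change the automaton. We use the familiar
expansion of quantifiers over a finite set, with letters $E_i$ in the role
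of Scott's existence predicate~\cite{S}.

Fix $n\ge1$ and allow $1,\dots,n$ as parameters in closed formulas. The
translation $\varphi^\circ$ turns each atom $P(i_1,\dots,i_k)$ into a
propositional letter of its own, commutes with the connectives and $\bot$,
and uses new letters $E_1,\dots,E_n$ for the quantifiers:
\[
(\forall x\,\varphi)^\circ=\bigwedge_{i=1}^n\bigl(E_i\to\varphi[x:=i]^\circ\bigr),
\qquad
(\exists x\,\varphi)^\circ=\bigvee_{i=1}^n\bigl(E_i\land\varphi[x:=i]^\circ\bigr).
\]

\begin{theorem}\label{thm:prop}
Let $s_X$ be any countermodel bound for $X$, let $\tau\in X$ be closed, and
let $n=s_X(\tau)$. The Arcadian automaton of $E_1\to\tau^\circ$ accepts if
and only if $\vdash\tau$, and $V=\emptyset$ in all its runs.
\end{theorem}

\begin{proof}
Say that a first-order model and a propositional model on the same ordered
set \emph{match} if, at each state $c$, we have $A_c=\{i:c\models E_i\}$ and
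each atom with parameters in $A_c$ is forced exactly when its letter is. In
matching models, $c\models\varphi$ if and only if $c\models\varphi^\circ$,
for all closed $\varphi$ with parameters in $A_c$. This follows by induction
on $\varphi$, since the displayed formulas spell out the forcing clauses for
the quantifiers. Every first-order model with elements among $1,\dots,n$ has
a match, and so has every propositional model that forces $E_1$ everywhere.

If $\nvdash\tau$, then $\tau$ fails at a state $c$ of a model with at most
$n$ elements. Number them so that $1\in A_c$. Then $E_1\to\tau^\circ$ fails
at $c$ in a matching model. Conversely, if $\nvdash E_1\to\tau^\circ$, then
some state $c$ of a propositional model forces $E_1$ but not $\tau^\circ$.
The part of that model above $c$ has a match, which is a countermodel of
$\tau$. So the two formulas are equiprovable, and $E_1\to\tau^\circ$ has no
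quantifiers.
\end{proof}

\section{Conclusion}

A countermodel of width $n$ does not stop Eros from creating arbitrarily
many incomparable variables. It does let Afrodite extend the assumptions at
every turn so that at most $n$ classes of their variables remain and the
goal stays unprovable. For automata, a prescribed countermodel bound does
not limit the eigenvariables needed by $\Aut_\tau$, but it allows
$\Aut_\tau$ to be replaced by an automaton that needs none.

\end{document}
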